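# How Much Does It Take? Payment Exponents for Peer Prediction against Belief-Sharing Verifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peer prediction can pay blockchain verifiers for costly checks without ground truth. Bounded payments suffice against a constant fraction of colluders who do not share their observations. We ask how large payments must be when they do share.

Observations are finite-valued and i.i.d. given a finite state with a known prior. A coalition of at most $c$ of the $n$ verifiers decides in advance who verifies, pools the results, and maximizes its total utility. Let $K^*$ be the least bound on rewards and penalties that allows an incentive-aligned mechanism to deter all such coalitions. As $c\to\infty$ and $n/c\to\infty$, we prove $K^*=\binom nc^{1/2+o(1)}$ in the lossy-channel model with detection probabilities in $(0,1)$. For two states and binary observations with finite odds ratio $\rho>1$, we prove
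$$K^*=\binom nc^{\frac1{2\pi}\arcsin\frac{\rho-1}{\rho+1}+o(1)}.$$
The constant comes from a rational approximation problem on the integers, which we solve. For fixed $c$, under mild nondegeneracy assumptions, $K^*$ always has the order of an integer power of $\sqrt n$.

## 1 Introduction

A blockchain depends on verifiers who check submitted work. When checking is costly and nearly all work is valid, a rational verifier approves without checking. This is the Verifier's Dilemma (Luu et al., 2015).

Zhao, Chen and Zhou (2024) address it by peer prediction. Random flags are planted in the work, and each verifier is paid by comparing her report with the others. Their measure of robustness is the *compactness* $\delta/K$, the ratio of the incentive margin to the largest reward or penalty. With $K$ independent of the number $n$ of verifiers, their mechanism withstands $\delta(n-1)/(2K)$ malicious or colluding players.

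This guarantee is called weak side-contract-proofness (weak-SCP), and it lets each colluder form beliefs only from her own observation. An operator who runs several verifiers sees all their observations and can also switch some of them off. Zhao et al. call resistance to belief-sharing coalitions *strong-SCP*. They show that pairwise rules favoring agreement lack it, and suggest that it may be unattainable with a single task.

We ask a quantitative question: **what is the best compactness compatible with strong-SCP?**

The answer differs sharply from the weak case. In their Proof-of-Learning benchmark with $1000$ verifiers, $K=7.4$ gives weak-SCP against ten colluders. We show that every mechanism that is strong-SCP against ten colluders needs $K>7\times10^9$.

A coalition's total payment must be a proper scoring rule for its pooled evidence, and this requires interactions among many reports. The designer does not know who colludes, so the same interaction must be present on every subset of verifiers. These interactions are orthogonal, and their squares add up. The problem is therefore to find the lowest order of interaction that a proper scoring rule can have.

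### 1.1 Our Contribution

Table 1 compares the payment bounds. Our lower bounds cover all mechanisms in the model, including non-pairwise and non-anonymous ones.

| Requirement | Environment | Payment bound $K$ |
|---|---|---|
| Weak-SCP (Zhao et al.) | Invertible belief matrix | $O(1)$ |
| Strong-SCP | Assumption 1 | at most $\binom nc^{1/2+o(1)}$ |
| Strong-SCP | Lossy channel, detection probabilities in $(0,1)$ | $\binom nc^{1/2+o(1)}$ |
| Strong-SCP | Two states, binary test of accuracy $a\in(\frac12,1)$ | $\binom nc^{\arctan(2a-1)/\pi+o(1)}$ |
| Strong-SCP | Assumption 1, full support, distinct likelihood ratios | $\binom nc^{\Theta(1)}$ |

*Table 1. Coalitions of size at most $c$, as $c\to\infty$ and $n/c\to\infty$.*

There are three technical contributions.

1. **A degree principle.** Under Assumption 1, strong-SCP mechanisms exist for coalitions up to a constant fraction of the network, at the minimum expected budget. For fixed $c$, the optimal $K$ has order $n^{d(c)/2}$, where $d(c)$ is a polynomial degree (Section 4).
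2. **The lossy channel.** Here $d(c)=c-1$, the largest possible value. The lower bound is explicit for all $n\ge c$ (Section 5).
3. **An arcsine law.** For two states and noisy binary observations, we determine $d(c)$ to first order. We also show that $d(c)$ grows linearly under full support and distinct likelihood ratios (Section 6).

## 2 Background and Related Work

Peer prediction (Miller et al., 2005) uses correlation between observations, as do the lotteries of Crémer and McLean (1988). The closest earlier treatment of our coalitions is by Jurca and Faltings (2009, Section 4.5). For binary signals, they write the reporting constraints of a coalition with pooled signals and transferable utility as a linear program, and study it numerically. Han et al. (2025) find exact coalition thresholds for a pairwise mechanism without signal sharing, and observe that sharing defeats it at constant coalition size. Chun and Shachter (2011) study the related arbitrage available to cooperating forecasters. We know of no earlier result on the growth rate of the payments needed against belief sharing.

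Our construction divides a team score by paying each player the expected change caused by her report. This Shapley-value device comes from coalition-proof mechanism design; see Safronov (2018). Orthogonal decompositions on product spaces and complex Riesz products are also standard tools.

On the analytic side, Borwein, Rakhmanov and Saff (1996) show that rational functions of degree $d$ cannot approximate $e^{dx}$ with vanishing relative error on an interval longer than $2\pi$. Our problem is a discrete counterpart, in which zeros can sit next to the grid points. This effect is familiar from Rakhmanov's (1996) constrained equilibrium problem. Our lower bound adapts the special-function method for sharp weak-type inequalities (Davis, 1974; Osękowski, 2013).

## 3 Basic Modeling of Belief-Sharing Coalitions

A state $\theta$ is drawn from a finite set $\Theta$ with known prior $\Pr(\theta)>0$. Given $\theta$, the observations $X_1,\dots,X_n$ are i.i.d. with law $P_\theta$ on a finite set $S$, where $|S|\ge2$. The laws $P_\theta$ are distinct, and every signal has positive marginal probability. Observing $x$ costs $\gamma(x)\ge0$, and the mean cost $\gamma$ is positive.

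**Assumption 1.** The belief matrix $B_{xy}=\Pr(X_2=y\mid X_1=x)$ is invertible, and some signal $s_0$ has positive probability in every state.

This assumption holds throughout. Its first part is the condition used by Zhao et al., and implies that the posteriors $\Pr(\cdot\mid x)$, $x\in S$, are linearly independent.

A mechanism pays verifier $i$ an amount $R_i(z)$ when the reports are $z\in S^n$. Fix $\delta\ge0$.

**Definition 1 (Incentive alignment; Zhao et al.).** A mechanism is *$\delta$-IA* if the following hold against honest peers. After observing $x$, a verifier expects at least $\gamma(x)+\delta$ from reporting $x$, and at most $\gamma(x)-\delta$ from any other report. Without observing, she expects at most $-\delta$ from every report.

**Definition 2 (Strong-SCP).** A strategy of a coalition $\mathcal C$ is a set $A\subseteq\mathcal C$ of members who verify, together with a map from $X_A$ to reports for all of $\mathcal C$. Its utility is the expected total payment to $\mathcal C$ minus $|A|\gamma$. A mechanism is *$c$-strong-SCP* if, against honest outsiders, full verification and truthful reporting is optimal whenever $|\mathcal C|\le c$.

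Let $K^*(n,c)$ be the least value of $\max_{i,z}|R_i(z)|$ over mechanisms with both properties. The best compactness at margin $\delta$ is then $\delta/K^*(n,c)$. All constraints are linear and invariant under relabeling the verifiers. Averaging over relabelings therefore lets us consider only anonymous mechanisms.

Implicit constants depend only on the environment and $\delta$, unless stated otherwise. The *joint limit* is $c\to\infty$, $n/c\to\infty$. In this limit,
$$\log\binom nc\sim c\log(n/c),\qquad e^{O(c)}=\binom nc^{o(1)}.$$

## 4 Theoretical Guarantee: Feasibility and the Degree Principle

### 4.1 Local Tables and Their Degree

The *table* of an anonymous mechanism is
$$r_\theta(z_1;z_2,\dots,z_c)=\mathbb E_\theta R_1(z_1,\dots,z_c,X_{c+1},\dots,X_n).$$
More generally, a table is any such family of functions that is symmetric in $z_2,\dots,z_c$. Definitions 1 and 2 are finitely many weak linear inequalities on the table, and these do not depend on $n$. We call a table *admissible* if it satisfies them.

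For each $\theta$, choose a basis $e_0,\dots,e_{|S|-1}$ of the functions on $S$, consisting of:

- the indicator $e_0$ of the support of $P_\theta$;
- *noisy* functions, which vanish off the support and complete $e_0$ to an orthonormal basis of $L^2(P_\theta)$;
- the indicators of the individual signals outside the support.

Expand $r_\theta(z_1;\cdot)$ in the product basis. The *degree* of a term is its number of noisy factors. The degree of a table is the largest degree of a nonzero term.

**Lemma 1 (Transfer).** There is a constant $C_0\ge2$ such that the following hold for $n\ge C_0c$.

(a) If an anonymous mechanism is bounded by $K$, every degree-$d$ coefficient of its table has absolute value at most $K(2c/n)^{d/2}$.

(b) If, for all $d$, every degree-$d$ coefficient of a table has absolute value at most $K(c/n)^{d/2}$, then it is the table of a mechanism bounded by $e^{O(c)}K$.

The proof is in Appendix A.1.

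### 4.2 Team Scores

A *team score* is a family of symmetric functions $V_\theta:S^c\to\mathbb R$. For profiles $x,z\in S^c$, define
$$\mathrm{Reg}(x\to z)=\sum_\theta\Pr(\theta,x)\big(V_\theta(x)-V_\theta(z)\big).$$
The score is *proper* if all these regrets are nonnegative. For $x\in S$, write $\bar x=(x,s_0,\dots,s_0)\in S^c$.

**Lemma 2 (Splitting).** Let $V$ be proper with $|V|\le e^{O(c)}$, and let each $V_\theta$ be a sum of functions of at most $d+1$ coordinates. Suppose that, for some $g\ge e^{-O(c)}$,
$$\mathrm{Reg}(\bar x\to z)+\mathrm{Reg}(\bar y\to z)\ge g\qquad(x\ne y\in S,\ z\in S^c).\tag{1}$$
Then $K^*(n,c)\le e^{O(c)}(n/c)^{d/2}$ for $n\ge C_0c$. The mechanism pays an honest verifier who observes $x$ exactly $\gamma(x)+\delta$ in expectation.

**Theorem 1 (Degree principle).** Under Assumption 1:

(i) For $n\ge C_0c$, we have $K^*(n,c)\le e^{O(c)}(n/c)^{(c-1)/2}$. This bound is met with the minimum expected budget of $\gamma+\delta$ per verifier.

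(ii) Let $d(c)\le c-1$ be the least degree of an admissible table. For fixed $c$ and $n\to\infty$, we have $K^*(n,c)=\Theta(n^{d(c)/2})$, with constants depending on $c$.

The proofs are in Appendices A.2 and A.3.

### 4.3 Necessary Conditions

Take an anonymous $c$-strong-SCP mechanism bounded by $K$. Its team score $V_\theta(z)=\sum_{i\le c}r_\theta(z_i;z_{-i})$ depends only on the signal counts. A *line* is a maximal sequence of count vectors obtained by repeatedly replacing one fixed signal by another. Our lower bounds use three facts.

**(F1)** $V$ is proper, since a coalition of size $c$ must report truthfully.

**(F2)** Some $V_\theta$ changes by at least $\gamma$ when a single report changes. Otherwise the coalition gains by skipping one verification.

**(F3)** Suppose every $P_\theta$ has full support, $n\ge C_0c$ and $d\ge1$. Along any line, the increments of each $V_\theta$ are within $e^{O(c)}K(c/n)^{d/2}$ of a polynomial of degree less than $d$.

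For (F3), discard the terms of the table of degree at least $d$, and bound them by Lemma 1(a). The remaining team score is a symmetric sum of functions of at most $d$ coordinates. On a line, it is therefore a polynomial of degree at most $d$ in the varying count.

## 5 The Lossy Channel: The Largest Possible Exponent

In the cheater-free lossy-channel model of Zhao et al., the states and signals are $0$ and finitely many flags $F_j$. State $0$ is always observed as $0$. State $F_j$ is observed as $F_j$ with probability $\mu_j\in(0,1)$, and as $0$ otherwise. Assumption 1 holds with $s_0=0$, since $B$ is a product of two invertible triangular matrices.

One flag reveals the state, so a coalition must be indifferent to the number of further flags it reports. This forces an interaction among all $c$ reports.

**Theorem 2.** In the lossy-channel model, for all $n\ge c\ge1$,
$$K^*(n,c)\ \ge\ \frac{\gamma\,\binom{n-1}{c-1}^{1/2}}{c\sum_j\Pr(F_j)\big(\frac{1-\mu_j}{\mu_j}\big)^{c/2-1}}.$$
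Hence $d(c)=c-1$, and $K^*(n,c)=\binom nc^{1/2+o(1)}$ in the joint limit.

The proof is in Appendix A.4. The lower bound is unchanged if the zero-probability report "Dishonest" is also allowed.

## 6 Noisy Observations: An Arcsine Law

### 6.1 Reduction to Rational Approximation

Let $\Theta=S=\{0,1\}$ and $0<P_0(1)<P_1(1)<1$, so that Assumption 1 holds. Put
$$\rho=\frac{P_1(1)P_0(0)}{P_1(0)P_0(1)},\qquad\lambda=\log\rho,\qquad\kappa=\frac{\rho-1}{\rho+1}=\tanh\frac\lambda2,\qquad\alpha=\frac{\arcsin\kappa}{\pi}.$$
After $t$ ones among $c$ observations, the posterior odds of state $1$ are $\omega\rho^t$, where $|\log\omega|=O(c)$. Let $m=c-1$, and define
$$p(a)=V_0(a)-V_0(a+1),\qquad q(a)=\omega\big(V_1(a+1)-V_1(a)\big).\tag{2}$$
At true count $t$, raising the reported count from $a$ to $a+1$ changes the expected score by
$$\Pr(\theta=0\mid t)\,\big(\rho^tq(a)-p(a)\big).\tag{3}$$
Thus $V$ is proper if and only if
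$$\rho^aq(a)\le p(a)\le\rho^{a+1}q(a),\qquad a=0,\dots,m.\tag{4}$$
These inequalities force $p,q\ge0$. A proper score of low degree thus corresponds to a rational function of low degree that tracks $\rho^a$ on the integers.

### 6.2 The Sharp Degree

The next two propositions show that the degree required is $(\alpha+o(1))m$. Their constants may depend on $\alpha'$.

**Proposition 1.** For every $0<\alpha'<\alpha$ there is $T$ such that the following holds for all large $m$. If sequences $p,q$ satisfy (4) and $\max q=1$, they cannot both be within $e^{-Tm}$, on $\{0,\dots,m\}$, of polynomials of degree at most $\alpha'm$.

**Proposition 2.** For every $\alpha'>\alpha$ and all large $m$, there are real polynomials $p,q$ of degree at most $\alpha'm$ such that, uniformly for $a=0,\dots,m$,
$$e^{-O(m)}\le p(a),q(a)\le e^{O(m)},\qquad p(a)/q(a)=(1+o(1))\rho^{a+1/2}.$$

For Proposition 1, we show that at most locations either $\log|p/q|$ has slope about $\lambda$, or there is about one zero or more per integer. The following inequality bounds both alternatives at once.

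**Lemma 3 (Weak-type inequality).** Take finitely many real $s_k$ and complex $\zeta_k$ with $\operatorname{Im}\zeta_k<0$. Put
$$F(z)=\sum_k\frac{s_k}{z-\zeta_k},\qquad D(x)=\sum_k\Big|\operatorname{Im}\frac{s_k}{x-\zeta_k}\Big|.$$
Then
$$\big|\{x\in\mathbb R:\operatorname{Re}F(x)\ge\lambda\ \text{ or }\ D(x)\ge\pi\}\big|\le\frac1{2\alpha}\sum_k|s_k|.$$

**Theorem 3 (Arcsine law).** In the binary environment above, $d(c)=(\alpha+o(1))c$. In the joint limit,
$$K^*(n,c)=\binom nc^{\alpha/2+o(1)}.$$

The proofs are in Appendices A.5–A.8. The exponent does not depend on the prior, the costs or the margin. For a symmetric test of accuracy $a$, it equals $\arctan(2a-1)/\pi$. As $\rho\to1$ we have $\alpha\sim\lambda/(2\pi)$, which matches the constant of Borwein, Rakhmanov and Saff.

### 6.3 General Noisy Environments

**Theorem 4.** In addition to Assumption 1, suppose that every $P_\theta$ has full support. Suppose also that, for each $x\ne y$, the ratios $P_\theta(y)/P_\theta(x)$ are distinct across states. Then there is $\eta_0>0$ such that $K^*(n,c)\ge\binom nc^{\eta_0}$ whenever $c$ and $n/c$ are large enough.

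The proof is in Appendix A.9.

In the environments of Theorems 2–4, we therefore have $d(c)=\Theta(c)$. Since $K^*$ is nondecreasing in $c$, payments bounded by a fixed polynomial in $n$ can deter only coalitions of bounded size.

## 7 Evaluation on the Benchmarks

We evaluate the formulas on the two benchmarks of Zhao et al.

**Proof-of-Learning.** Here $\mu_j=\frac12$, the flags have total prior probability $\frac12$, and $\gamma=\frac34$. Theorem 2 gives
$$K^*(n,c)\ge\frac3{2c}\binom{n-1}{c-1}^{1/2},$$
which exceeds $7\times10^9$ at $n=1000$, $c=10$. Their scoring rule has $\delta=0.2$ and $K=7.4$, and is weak-SCP against $13$ colluders at this $n$.

**Coin.** Here $\rho=16$, so the exponent in Theorem 3 is $\arctan(0.6)/\pi\approx0.172$.

## 8 Discussion

In the environments studied here, belief sharing leaves the expected budget unchanged but makes the payment range grow like a power of the number of coalitions. For a fixed coalition size with $d(c)>0$, the required range grows without bound as honest verifiers are added. Three questions remain.

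1. Our coalitions choose who verifies in advance. The lower bounds also hold against sequential verification, but we do not claim the upper bounds there.
2. As in the compactness criterion, $K$ bounds both rewards and penalties. Bounding only penalties is a different problem. So is making our mechanisms tolerate malicious outsiders as well.
3. For the general environments of Theorem 4, we have not determined the exact exponent.

## Appendix A: Deferred Proofs

### A.1 Proof of Lemma 1

For a function $f$ on $S$, the coefficient of $e_j$ is $\mathbb E_\theta[fe_j]$ if $j=0$ or $e_j$ is noisy. Otherwise it is a value of $f$. Hence product-basis coefficients are bounded by the supremum norm. Conversely, that norm is at most $e^{O(c)}$ times the largest coefficient.

**(a)** Fix $z_1$ and the off-support reports specified by the term. Its coefficient is the inner product of $R_1$ with a product of $d$ noisy functions of distinct peers. At least $n-c$ peers remain random. Moving the factors to other sets of peers gives at least $\binom{n-c}d\ge(n/2c)^d$ orthonormal functions. By anonymity, all have the same inner product with $R_1$. Bessel's inequality gives the claim.

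**(b)** Fix $\theta$. For $t\in[0,1]^{|S|-1}$, let
$$\varphi_t=e_0+i\sqrt{c/n}\sum_{e_j\text{ noisy}}t_je_j+\sum_{e_j\text{ off-support}}t_je_j.$$
Then $\mathbb E_\theta\varphi_t=1$ and $|\varphi_t|^2\le1+O(c/n)$. So $\prod_{l=2}^n\varphi_t(z_l)$ is bounded by $e^{O(c)}$. Its $P_\theta$-average over $z_{c+1},\dots,z_n$ is
$$\prod_{l=2}^c\varphi_t(z_l)=\sum_\beta t^\beta\big(i\sqrt{c/n}\big)^{\deg\beta}M_\beta(z_2,\dots,z_c).$$
Here $M_\beta$ is the sum of the basis products in which each $e_j$, $j\ge1$, occurs $\beta_j$ times, and $\deg\beta$ is their degree.

Lagrange interpolation expresses the coefficient of $t^\beta$ through the values on $\{0,1/c,\dots,1\}^{|S|-1}$. The total weight is $e^{O(c)}$, since the coefficients of the $j$th univariate Lagrange polynomial have absolute sum at most $(2c)^c/(j!(c-j)!)$.

Apply the same weights to the full products, divide by $i^{\deg\beta}$, take real parts, and multiply by $\mathbf1[z_1=x]$. This gives a payment bounded by $e^{O(c)}$ whose table in state $\theta$ is
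$$(c/n)^{\deg\beta/2}\,\mathbf1[z_1=x]\,M_\beta.\tag{5}$$

Now multiply this payment by the indicator that $P_\theta$ is the nearest of the laws to the empirical distribution of $z_2,\dots,z_n$, with ties broken in a fixed order. Let $C_0$ be large. By Hoeffding's inequality, in any state $\theta'$ and for any $z_2,\dots,z_c$, the indicator equals $\mathbf1[\theta'=\theta]$ except with probability $e^{-\Omega(n)}$. Up to an error $e^{O(c)-\Omega(n)}$, the new table is therefore (5) in state $\theta$ and zero in the other states.

Let $\|r\|$ be the maximum of $(n/c)^{d/2}|\text{coefficient}|$ over all terms, where $d$ is the degree of the term. Sum the construction over $(\theta,x,\beta)$. For any table $r$, we obtain a mechanism bounded by $e^{O(c)}\|r\|$ whose table $r'$ satisfies
$$\|r-r'\|\le(n/c)^{c/2}e^{O(c)-\Omega(n)}\|r\|\le\|r\|/2,$$
provided $C_0$ is large. Repeat with $r-r'$ and sum the geometric series. ∎

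### A.2 Proof of Lemma 2

For $A\subseteq[c]$, let $V^A_\theta(z)=\mathbb E_\theta V_\theta(z_A,X_{[c]\setminus A})$. Define $r_\theta(z_i;z_{-i})$ as the average of $V_\theta^{A\cup\{i\}}-V_\theta^A$ over all orderings of $[c]$, where $A$ is the set of predecessors of $i$. The shares sum to $V_\theta-V_\theta^\emptyset$, and share $i$ has $P_\theta$-mean zero in $z_i$.

A summand of $V_\theta$ that does not involve $i$ contributes nothing to share $i$. Every other summand involves at most $d$ peers. Since the constant function has no noisy component, the table has degree at most $d$.

Honest outsiders have shares of mean zero. A coalition $\mathcal C\subseteq[c]$ therefore expects
$$\mathbb E_\theta V_\theta(z_{\mathcal C},X_{[c]\setminus\mathcal C})-V_\theta^\emptyset$$
in state $\theta$. Its loss from any deviation is thus a sum of nonnegative regrets. If a member does not verify, the reports do not depend on her observation, so the loss is at least $g$ by (1) and symmetry. A single verifier who reports $y$ after observing $x\ne y$ also loses at least $g$, by (1) with $z=\bar y$.

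Multiply the table by $(c\gamma+2\delta)/g$. Then add state-dependent constants so that the honest expected payment after observing $x$ is $\gamma(x)+\delta$. Linear independence of the posteriors allows this with constants of size $e^{O(c)}$, and they do not affect any loss.

Each loss bounded by $g$ above is now at least $c\gamma+2\delta$, while skipping verifications saves at most $c\gamma$. The table is therefore admissible. It has size $e^{O(c)}$ and degree at most $d$, so Lemma 1(b) gives the bound. ∎

### A.3 Proof of Theorem 1

**(i)** Take the quadratic score $V_\theta(z)=-\|\mathbf1_\theta-\Pr(\cdot\mid z)\|_2^2$, using the prior as the posterior of an impossible profile. Then
$$\mathrm{Reg}(x\to z)=\Pr(x)\,\|\Pr(\cdot\mid x)-\Pr(\cdot\mid z)\|_2^2.$$
Each profile $\bar x$ has probability at least $e^{-O(c)}$. For signals $x\neq y$, the likelihood vectors are not proportional, so they have a nonzero $2\times2$ minor. Since every $P_\theta(s_0)$ is positive, the corresponding minor of the posteriors of $\bar x,\bar y$ has absolute value at least $e^{-O(c)}$. These posteriors are thus at least $e^{-O(c)}$ apart, which gives (1). Apply Lemma 2 with $d=c-1$.

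**(ii)** By (i), the admissible tables form a nonempty polyhedron. The upper bound is Lemma 1(b), applied to a fixed admissible table of degree $d(c)$.

For the lower bound, project the polyhedron onto the coefficients of degree at least $d(c)$. The image is a polyhedron, hence closed. It excludes zero: this follows from minimality if $d(c)>0$, and from $\gamma>0$ if $d(c)=0$. So in every admissible table, one of these coefficients exceeds a positive constant in absolute value, independently of $n$. Apply Lemma 1(a). ∎

### A.4 Proof of Theorem 2

Every profile in $\{0,F_j\}^c$ that contains a flag has posterior concentrated on $F_j$. By (F1), $V_{F_j}$ is constant on these profiles. Hence, on $\{0,F_j\}^c$,
$$V_{F_j}(z)=v_j-\Delta_j\mathbf1[z=(0,\dots,0)].$$
Let one member skip verification and report $0$. The score changes only if she alone would have seen a flag. Therefore
$$\gamma\le\sum_j\Pr(F_j)\,\mu_j(1-\mu_j)^{c-1}\Delta_j.\tag{6}$$

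In state $F_j$, put $\chi_i=(\mathbf1[X_i=F_j]-\mu_j)/\sqrt{\mu_j(1-\mu_j)}$. By anonymity,
$$c\,\big|\mathbb E[R_1\chi_1\cdots\chi_c]\big|=\big|\mathbb E[V_{F_j}\chi_1\cdots\chi_c]\big|=|\Delta_j|\big(\mu_j(1-\mu_j)\big)^{c/2}.$$
All $\binom{n-1}{c-1}$ sets of size $c$ containing verifier $1$ give the same coefficient of $R_1$. By Bessel's inequality, the left side is at most $cK\binom{n-1}{c-1}^{-1/2}$. Substituting in (6) proves the bound. The other claims follow from Theorem 1. ∎

### A.5 Proof of Lemma 3

**A special function.** On the half-strip $\Omega=\{w=u+iv:u<\lambda,\ 0<v<\pi\}$, define
$$f(w)=\frac2\pi\arcsin\Big(\kappa\coth\frac{\lambda-w}2\Big),\qquad\Psi(w)=\operatorname{Im}\int_0^wf.$$
The argument of the arcsine lies in the open first quadrant. Hence $\Psi_u=\operatorname{Im}f>0$ and $\Psi_v=\operatorname{Re}f\in(0,1)$. The function $f$ is continuous up to the boundary except for a logarithmic singularity at $\lambda$, so $\Psi$ is continuous on $\overline\Omega$. The boundary values are as follows.

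- On $(-\infty,0]$, $f$ is real, so $\Psi=0$. Also $f(0)=1$.
- On $(0,\lambda)$, the argument of the arcsine exceeds $1$, so $\Psi_v=1$.
- On the top side $f$ is real, and on the right side it is imaginary. Thus $\Psi$ is constant on these two sides. The constant is $2\pi\alpha$, because $f\to2\alpha$ as $u\to-\infty$.

Extend $\Psi$ evenly in $v$, and set $\Psi=2\pi\alpha$ where $u\ge\lambda$ or $|v|\ge\pi$. The extension is continuous, and $0\le\Psi\le2\pi\alpha$.

The function $W=|v|-\Psi$ is subharmonic on $\mathbb C$:

- It is harmonic on $\Omega$ and its reflection. It is also harmonic across $(0,\lambda)$, where its normal derivative vanishes.
- On $(-\infty,0)$ it is zero, and it is nonnegative nearby.
- Where $u\ge\lambda$ or $|v|\ge\pi$, it equals its subharmonic minorant $|v|-2\pi\alpha$.

So the local sub-mean inequality holds away from $0$, and that point is removable. Since $f(0)=1$, we also have $W(w)=o(|w|)$ as $w\to0$.

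**The inequality.** The function $W\circ F$ is bounded and subharmonic in the upper half-plane, and continuous up to the real axis. Therefore
$$\pi y\,W(F(iy))\le\int W(F(x))\frac{y^2}{x^2+y^2}\,dx.$$
As $y\to\infty$, the left side tends to zero because $F(iy)=O(1/y)$. Monotone convergence, applied to each part of $W$, gives $\int\Psi(F)\le\int|\operatorname{Im}F|$. Hence
$$\int\big(\Psi(F)+D-|\operatorname{Im}F|\big)\le\int D=\pi\sum_k|s_k|.$$
The integrand is nonnegative, and is at least $2\pi\alpha$ where $\operatorname{Re}F\ge\lambda$. The same bound holds where $D\ge\pi$, since $\Psi(u+iv)\ge2\pi\alpha-(\pi-|v|)_+$. ∎

### A.6 Proof of Proposition 1

Suppose the claim fails. Along a sequence $m\to\infty$, there are then polynomials $\hat p,\hat q$ of degree at most $\alpha'm$ within $e^{-T_mm}$ of $p,q$, with $T_m\to\infty$. At an integer $a_0$ with $q(a_0)=1$, both have modulus at least $1/2$.

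Replace every zero in the upper half-plane by its conjugate. This preserves the moduli on $\mathbb R$. There are at most $2\alpha'm\le m$ zeros in total. Put
$$F_1=\hat p'/\hat p,\qquad F_2=\hat q'/\hat q,\qquad F=F_1-F_2,\qquad D=-\operatorname{Im}(F_1+F_2).$$
Fix a small $\varepsilon>0$, and then a large $L$ depending on $\varepsilon$.

**Step 1: choosing a height.** In the upper half-plane, the functions $F_j(mz)$ are bounded by $1/\operatorname{Im}z$ and have nonpositive imaginary part. Pass to a subsequence on which they converge locally uniformly. By Fatou's theorem, the limits have finite nontangential boundary values almost everywhere.

Consequently there is a fixed $\eta\in(0,\varepsilon/L)$ with the following property. Put $h=\eta m$ and $H=Lh$. For large $m$, both $F_j(\cdot+ih)$ oscillate by at most $\varepsilon$ on the window $[x,x+H]$, for all $x\in[0,m-H]$ outside a set of measure $\varepsilon m$.

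**Step 2: comparing with the real axis.** Call an integer *free* if its distance from every zero is at least $1/2$. Summing over the zeros of both polynomials, define
$$\ell(a)=\sum_\zeta\log\frac{|a+ih-\zeta|}{|a-\zeta|}.$$
As a function of real $a$, each summand is nonnegative and unimodal, with integral $\pi h$. It is at most $2h$ at a free integer. Hence $\sum_{a\text{ free}}\ell(a)\le(\pi+4)hm\le8hm$.

By Markov's inequality, after discarding another set of $x$ of measure $\varepsilon m$,
$$\sum_{a\in[x,x+H]\text{ free}}\ell(a)\le8hH/\varepsilon.\tag{7}$$
The remaining $x$ have measure at least $(1-3\varepsilon)m$.

**Step 3: a dichotomy.** We claim that each remaining $x$ satisfies
$$D(x+ih)\ge\pi-6\varepsilon\qquad\text{or}\qquad\operatorname{Re}F(x+ih)\ge\lambda-3\varepsilon.\tag{8}$$
Suppose the first alternative fails. Then $D(\cdot+ih)\le\pi(1-\varepsilon)$ throughout the window.

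Consider a nonfree integer of the window at distance at least $\sqrt L\,h$ from both ends. Its nearby zero contributes $\pi-O(L^{-1/2})$ to the integral of $D(\cdot+ih)$ over the window. Different integers give different zeros. For large $L$, at least $\varepsilon H/2$ integers of the window are therefore free. By (7), at least $\varepsilon H/4$ of them have $\ell\le32h/\varepsilon^2$. Choose two of these, $a<a'$, with $a'-a\ge\varepsilon H/5$.

Since $|F_2|\le1/\eta$ at height $h$, and $|\hat q(a_0+ih)|\ge|\hat q(a_0)|$,
$$\log|\hat q(a)|\ge\log|\hat q(a+ih)|-\ell(a)\ge-\log2-m/\eta-32h/\varepsilon^2.$$
The same holds for $\hat p$, and at $a'$. As $T_m\to\infty$, the approximation errors are negligible at these two points, and $|\hat p/\hat q|=(1+o(1))p/q$ there. Now (4) gives
$$\int_a^{a'}\operatorname{Re}F(t+ih)\,dt\ge\lambda(a'-a-1)-o(1)-64h/\varepsilon^2.$$
The average of the integrand is at least $\lambda-320/(\varepsilon^3L)-o(1)\ge\lambda-\varepsilon$. Since $F$ oscillates by at most $2\varepsilon$ on the window, (8) follows.

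**Step 4: conclusion.** Apply Lemma 3 to $tF(\cdot+ih)$, where
$$t=\max\Big\{\frac\pi{\pi-6\varepsilon},\frac\lambda{\lambda-3\varepsilon}\Big\}.$$
By (8), $(1-3\varepsilon)m\le t\alpha'm/\alpha$. This is false for small $\varepsilon$. ∎

### A.7 Proof of Proposition 2

Put $M=m/2$, and call the points $x_a=a/M-1$, $0\le a\le m$, the *grid*. For a measure $\xi$, write $U^\xi(z)=\int\log|z-y|\,d\xi(y)$, and let $\|\xi\|$ be its mass.

**Step 1: the distribution of zeros.** Let $b=\sqrt{1-\kappa^2}$. In the upper half-plane, define
$$t(z)=\frac z{\sqrt{z^2-b^2}},\qquad G(z)=\lambda+\log\frac{1-\kappa t(z)}{1+\kappa t(z)},$$
with $t(\infty)=1$. The function $t$ takes values in the right half-plane minus $[1,\infty)$. The fraction therefore lies in the unit disc minus $(-1,1/\rho]$, and we use the principal logarithm.

We have $\operatorname{Re}G<\lambda$, and $G(z)=O(|z|^{-2})$ at infinity. Moreover, $G$ is bounded apart from logarithmic singularities at $\pm1$. Thus $G$ lies in the Hardy space $H^2$, and $G(z)=\int\sigma(y)(z-y)^{-1}dy$, where $\sigma=-\operatorname{Im}G/\pi$ on $\mathbb R$. Explicitly,
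$$\sigma(x)=\begin{cases}-\frac2\pi\arctan\frac{\kappa x}{\sqrt{b^2-x^2}},&|x|<b,\\-\operatorname{sign}x,&b<|x|<1,\\0,&|x|>1.\end{cases}$$
Integrating by parts and substituting $x=b\sqrt{1-y^2}$ gives
$$\int\sigma_+=1-\frac2\pi\int_0^1\frac{b\kappa\,dy}{\kappa^2+b^2y^2}=1-\frac2\pi\arctan\frac b\kappa=2\alpha.$$
The potential $U=U^\sigma$ is odd in $\operatorname{Re}z$ and satisfies $U_x=\operatorname{Re}G$. Since $\operatorname{Re}G=\lambda$ on $(-b,b)$,
$$U(x)=\lambda x\quad(|x|\le b),\qquad U(x)\ge\lambda x\quad(x\le0).\tag{9}$$

Fix $s\in(0,b/2)$ with $\alpha+3s<\alpha'$. Put $I=[-b+s,b-s]$ and $J=[-1,-b+2s]$. Let $\nu$ be $\sigma_+\,dx$ plus Lebesgue measure on $\{b-2s\le|x|\le b\}$, and let $u=U^\nu$. Then $\|\nu\|=2\alpha+4s$, the measure $\nu$ dominates Lebesgue measure on $J$, and $u(z)-u(-\bar z)=U(z)$.

**Step 2: a polynomial that works on $I$.** We construct $Q$, positive on $[-1,1]$ and of degree at most $(\|\nu\|+o(1))M$, such that
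$$\log Q=Mu+o(M)\ \text{ on }[-1,1],\qquad\frac{Q(x)}{Q(-x)}=(1+o(1))e^{\lambda Mx}\ \text{ on }I.\tag{10}$$

Fix a small $h>0$. Let $\xi$ be a positive measure on $[-1,1]$ with bounded density. Choose $y_k$ with $\xi([-1,y_k])=2k/M$ for $1\le k\le M\|\xi\|/2$, and set
$$\Pi_\xi(x)=\prod_k\big((x-y_k)^2+h^2\big).$$
The distribution functions of $M\xi$ and of the measure with mass $2$ at each $y_k$ differ by at most $2$. Integration by parts gives
$$\log\Pi_\xi(x)=MU^\xi(x+ih)+E_\xi(x),$$
where $E_\xi$ and $E_\xi'$ are bounded on $[-1,1]$ independently of $M$. Also $U^\xi(x+ih)=U^\xi(x)+O(h)$.

We correct both errors. Let $A_1$ be the Bernstein polynomial of $e^{-E_\nu}$ on $[-1,1]$ of degree $\lfloor\sqrt M\rfloor$. This function is uniformly Lipschitz and bounded away from zero, so $A_1=(1+o(1))e^{-E_\nu}$.

Next, consider the odd function
$$\tau(x)=U(x+ih)-U(x)=-\int_0^h\operatorname{Im}G(x+iy)\,dy.$$
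By reflection, $G$ continues analytically across $(-b,b)$. Hence $\tau$ extends analytically to the interior of a fixed ellipse with foci at the ends of $I$, and $|\tau|\le Ch$ there. The ellipse and $C$ do not depend on $h$.

By Bernstein's theorem, a bounded analytic function on this ellipse is approximated on $I$ by polynomials of degree $k$, with error at most $O(e^{-\Omega(k)})$ times its bound. So there is a real polynomial $A_2$ of degree $O(hM)$ with $A_2=(1+o(1))e^{-M\tau/4}$ on $I$. Chebyshev's growth bound gives $|A_2|\le e^{O(hM)}$ on $[-1,1]$. Put
$$Q=\Pi_\nu\,A_1\,(A_2^2+e^{-ChM}).$$
On $I$, we have $\log Q(x)=Mu(x+ih)-M\tau(x)/2+o(1)$. With (9), this gives the second part of (10). On $[-1,1]$, we have $\log Q=Mu+O(hM)$, and the degree is at most $(\|\nu\|+O(h))M$. Letting $h\to0$ sufficiently slowly with $M$ proves (10).

In the same way, for $\xi=\nu-dx|_J$, the polynomial $Z=\Pi_\xi$ satisfies $\log Z=MU^\xi+o(M)$ on $[-1,1]$.

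**Step 3: repairing the other grid points.** For each grid point $x_j<-b+s$, define
$$L_j(x)=\frac{Z(x)}{Z(x_j)}\Big(\frac{2-x}{2-x_j}\Big)^{\lceil sM\rceil}\prod_{x_k\in J,\ k\ne j}\frac{x-x_k}{x_j-x_k}.$$
Its degree is at most $(2\alpha+5s)M+1$. It equals $1$ at $x_j$ and vanishes at the other grid points of $J$.

If $x=x_j$, or $x$ is a grid point outside $J$, Stirling's formula gives
$$\sum_{x_k\in J,\ k\ne j}\log|x-x_k|=M\int_J\log|x-y|\,dy+O(\log M).$$
For grid points $x\notin J$ we have $x-x_j\ge s$, so
$$|L_j(x)|\le e^{M(u(x)-u(x_j))+o(M)}(1-s/3)^{sM}.\tag{11}$$
Now set
$$\widetilde Q=Q+\sum_{x_j<-b+s}\big(e^{\lambda Mx_j}Q(-x_j)-Q(x_j)\big)L_j.$$
By (9) and (10), the coefficient of $L_j$ has modulus at most $e^{Mu(x_j)+o(M)}$. By (11), $\widetilde Q=(1+o(1))Q$ at every grid point $x\ge-b+s$. At the other grid points, $\widetilde Q(x)=e^{\lambda Mx}Q(-x)$.

On the whole grid, therefore, $\widetilde Q$ is positive, $|\log\widetilde Q|=O(M)$, and $\widetilde Q(x)/\widetilde Q(-x)=(1+o(1))e^{\lambda Mx}$. Take
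$$p(a)=\rho^{(m+1)/2}\,\widetilde Q(x_a),\qquad q(a)=\widetilde Q(-x_a).$$
Their ratio is $(1+o(1))\rho^{a+1/2}$, and their degrees are at most $(\alpha+3s)m$. ∎

### A.8 Proof of Theorem 3

Fix $0<\alpha_1<\alpha<\alpha_2<1$. Let $c$ be large and $n\ge C_0c$. Constants may depend on $\alpha_1,\alpha_2$.

For the lower bound, take a $c$-strong-SCP mechanism bounded by $K$, and define $p,q$ by (2). They satisfy (4) by (F1). By (F2) and (4), $\max q\ge e^{-O(c)}$. Divide both sequences by $\max q$, and apply (F3) with $d=\lfloor\alpha_1m\rfloor$. Proposition 1 gives $e^{O(c)}K(c/n)^{d/2}\ge e^{-Tm}$.

For the upper bound, take $p,q$ from Proposition 2 with $\alpha'=\alpha_2$. Solve (2) with $V_0(0)=V_1(0)=0$. Each $V_\theta$ has size $e^{O(c)}$ and is a polynomial of degree at most $\lfloor\alpha_2m\rfloor+1$ in the count. It is thus a sum of functions of that many coordinates. By (3), every step away from the true count loses at least $e^{-O(c)}$. The profiles $\bar0$ and $\bar1$ have different counts, so (1) holds and Lemma 2 applies.

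Together,
$$e^{-O(c)}(n/c)^{\lfloor\alpha_1m\rfloor/2}\le K^*(n,c)\le e^{O(c)}(n/c)^{\alpha_2m/2}.$$
This proves the joint limit. Letting $n\to\infty$ with $c$ fixed gives $\lfloor\alpha_1m\rfloor\le d(c)\le\alpha_2m$. ∎

### A.9 Proof of Theorem 4

**A long line.** Any count vector can be moved to a unanimous one by turning signals into its most frequent signal. Any two unanimous vectors lie on a common line. Hence any two count vectors are joined by at most $3c$ steps, each along a line with at least $c/|S|$ steps.

By (F2), there is therefore a line with increments $g_\theta(a)$, $0\le a\le m$, such that $m+1\ge c/|S|$ and $\max_{\theta,a}|g_\theta(a)|\ge\gamma/(3c)$. At position $a$ on this line, the posterior is proportional to $w_\theta\rho_\theta^a$. Here $|\log w_\theta|=O(c)$, and the $\rho_\theta$ are distinct and positive. Properness gives
$$\sum_\theta w_\theta\rho_\theta^a\,g_\theta(a)\le0\le\sum_\theta w_\theta\rho_\theta^{a+1}g_\theta(a).\tag{12}$$

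Let $k=|\Theta|$. Choose a small $\varepsilon$, then a small $\eta$, and then a large $T$. Put $d=\lfloor\eta c\rfloor$, with $c$ large. Suppose that every $g_\theta$ is within $e^{-Tc}$ of a real polynomial $G_\theta$ of degree less than $d$.

**Slow variation.** For a nonzero $G_\theta$, reflect its zeros into the closed lower half-plane, and let $F$ be the resulting logarithmic derivative. Apply Lemma 3 with any fixed $\rho$, once with all weights $\lambda/\varepsilon$ and once with all weights $-\lambda/\varepsilon$. It shows that $|\operatorname{Re}F(x+i)|\le\varepsilon$ outside a set of measure $O(d/\varepsilon)$.

At most $d$ integers lie at distance less than $1/2$ from a zero. The sum of $\sum_\zeta|a-\zeta|^{-2}$ over all other integers is $O(d)$. Hence all but $O(d/\varepsilon)$ integers $a$ satisfy both of the following:

- $\sum_\zeta|a-\zeta|^{-2}\le\varepsilon$;
- $|\operatorname{Re}F(x+i)|\le\varepsilon$ for some $x\in[a,a+1]$.

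For such $a$, the disc of radius $k+2$ about $a$ contains no zero, and $|F'|\le4\varepsilon$ on it. Thus $\operatorname{Re}F=O(\varepsilon)$ on $[a,a+k]$, and
$$G_\theta(a+j)=(1+O(\varepsilon))\,G_\theta(a),\qquad0\le j\le k.\tag{13}$$
This is trivial for a zero polynomial. For small $\eta$, at least $d$ integers $a\in[0,m-k]$ satisfy (13) for all states.

**A contradiction.** Lagrange interpolation from $d$ integer nodes in $[0,m]$ enlarges the maximum on $[0,m]$ by a factor of at most $(2m)^{d-1}/(d-1)!\le e^{2m}$. At one of these integers $a$, the vector $v_\theta=w_\theta\rho_\theta^aG_\theta(a)$ therefore has norm at least $e^{-O(c)}$, with a constant independent of $T$.

Use the first inequality of (12) at $a+j$, and the second at $a+j-1$. With (13), they give
$$\Big|\sum_\theta\rho_\theta^jv_\theta\Big|\le O(\varepsilon)\|v\|+e^{O(c)-Tc},\qquad j=1,\dots,k.$$
The Vandermonde matrix $(\rho_\theta^j)$ is invertible, so this is impossible for small $\varepsilon$ and large $T$.

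By (F3), we conclude that $K\ge e^{-O(c)}(n/c)^{\lfloor\eta c\rfloor/2}$. This is at least $\binom nc^{\eta/3}$ when $c$ and $n/c$ are large. ∎
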